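# LINEAR PROGRAMMING AND DYNAMICS: STRONG CONVERGENCE AND TYPICAL RATES OF THE SADDLE-POINT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the extragradient method, without regularization, averaging or restarts, for a linear control system with a terminal linear programming problem. For every bounded closed convex set of controls and almost every feasible right-hand side, the residual, the constraint violation and the cost error of the $k$-th iterate are $O(1/k)$, although the worst-case order is $k^{-1/2}$. The residual estimate extends to all smooth convex–concave problems with a bounded primal set and a finite-dimensional dual variable. Under pointwise compact convex constraints, the controls converge in norm whenever a saddle point exists. For normal analytic systems with an injective input matrix and a compact convex semialgebraic control region, the residual is $O(k^{-3/2})$ and the $L_1$-error in controls is $O(1/k)$ for almost every feasible terminal problem. These two orders are exact if the conjugate trajectory is nonzero, the optimal control has a jump and the starting control is Lipschitz.

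**Key words:** Linear programming, Optimal control, Extragradient method, Strong convergence, Last iterate, Rate of convergence.

## Introduction

A linear programming problem becomes dynamic when its solution has to be reached by a controlled system. Antipin and Khoroshilova [1] treated this problem as a saddle-point problem in a Hilbert space and applied the extragradient method of Korpelevich [3]. They sought a process that converges in all variables. What they proved is convergence of a subsequence, weak in controls, with no rate. Convergence in norm has been obtained by regularizing the method [4]. It is not automatic for projection methods [5, 6].

For a finite linear program the extragradient method converges geometrically [7]. For general smooth convex–concave problems, the residual of the last iterate is $O(k^{-1/2})$ [9, 10], and this cannot be improved uniformly over the class [8]. The order $1/k$ is reached by changing the method: averaging gives it for the gap [11], and anchoring for the residual [12]. For matrix games, a random perturbation of the whole matrix gives geometric convergence with constants that depend on both dimensions [13]. Power rates for bang-bang controls are known for minimization methods without terminal constraints, under growth assumptions on the solution [14, 15].

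We show that the unchanged method of [1] is almost always much faster than its worst case. The reason is a feature of the terminal problem: the control is infinite-dimensional, but the multiplier is not. Our main estimate (Section 4) says that the slow order $k^{-1/2}$ can be caused only by the error in the multiplier. That error is governed by a convex function of finitely many variables, and such a function is regular almost everywhere.

This gives the order $1/k$ for almost every feasible right-hand side and any bounded closed convex set of controls, with bounds on the exceptional set (Theorem 1). For pointwise compact convex constraints we prove convergence in norm, assuming only a saddle point (Theorem 2). For normal analytic systems satisfying the conditions of Section 7, the same estimate gives the typical order $k^{-3/2}$ (Theorem 3). Two examples show that in Theorem 1 the exceptional set cannot be removed and the exponent cannot be raised (Theorem 4).

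## 1. Problem statement

Consider the problem

$$\frac{d}{dt}x(t)=D(t)x(t)+B(t)u(t),\quad x(t_0)=x_0,\quad u(\cdot)\in U,\tag{1.1}$$

$$\langle\varphi,x(t_1)\rangle\to\min,\qquad Ax(t_1)\le a.\tag{1.2}$$

The matrices $D(t)$, $B(t)$, of sizes $n\times n$ and $n\times r$, are bounded and measurable, and $A$ is an $m\times n$ matrix. The set $U\subset L_2^r[t_0,t_1]$ is nonempty, bounded, closed and convex. It may be a ball, as in [1]. From Section 6 on it has the form used in the maximum principle:

$$U=\{u(\cdot)\mid u(t)\in\Omega\ \text{for almost all }t\},\qquad \Omega\subset R^r\ \text{compact and convex}.\tag{1.3}$$

Let $Y(t,s)$ be the transition matrix of the system. The right end of the trajectory is

$$x_1(u)=Y(t_1,t_0)x_0+Su,\qquad Su=\int_{t_0}^{t_1}S(t)u(t)\,dt,\qquad S(t)=Y(t_1,t)B(t).$$

The attainability set $X_1=x_1(U)$ is compact and convex. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for Hilbert norms. Positive constants $c$, $C$ may change from line to line and never depend on the iteration number.

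## 2. Lagrangian and dual problem

After elimination of the trajectory, the Lagrangian is

$$L(u,p)=\langle\varphi,x_1(u)\rangle+\langle p,Ax_1(u)-a\rangle,\qquad u\in U,\quad p\in P=R^m_+.\tag{2.1}$$

Its gradient in $u$ is $B^T(t)\psi(t)=S^T(t)(\varphi+A^Tp)$, where the conjugate trajectory solves

$$\frac{d}{dt}\psi(t)+D^T(t)\psi(t)=0,\qquad\psi(t_1)=\varphi+A^Tp.\tag{2.2}$$

Up to Section 5 we need only the following properties.

**Condition (S).** $U$ is a nonempty bounded closed convex subset of a Hilbert space, and $P\subset R^m$ is nonempty, closed and convex. Further, $L(u,p)=\Phi(u,p)-\langle a,p\rangle$, where $\Phi$ is differentiable, convex in $u$ and concave in $p$. The operator $F=(\nabla_uL,-\nabla_pL)$ is Lipschitz on $Z=U\times P$ with a constant $\Lambda$.

Such an operator is monotone. For (2.1) one can take $\Lambda=\|AS\|$. Condition (S) also admits convex costs with Lipschitz gradients, and linear constraints at finitely many intermediate times, as in [2].

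We fix $\Phi$, regard $a$ as a parameter, and put

$$d(p)=\min_{u\in U}L(u,p),\qquad V(a)=\sup_{p\in P}d(p).$$

The function $V$ is convex. Since $U$ is weakly compact, the minimax theorem gives $V(a)=\min_u\sup_pL(u,p)$. For (2.1), therefore, $V(a)$ is the optimal cost. We call $a$ *feasible* if $V(a)<\infty$.

By definition, $d(p)\le V(a+\delta)+\langle p,\delta\rangle$ for all $\delta\in R^m$. If $a$ is interior to the feasible set, it follows that $d(p)\to-\infty$ as $|p|\to\infty$. Then $d$ attains its maximum, and $L$ has a saddle point $z^*=(u^*,p^*)$.

Given a saddle point, the function

$$e(\delta)=V(a+\delta)-V(a)+\langle p^*,\delta\rangle$$

is convex and nonnegative, and

$$V(a)-d(p)\ge-\langle p-p^*,\delta\rangle-e(\delta),\qquad p\in P,\quad\delta\in R^m.\tag{2.3}$$

The next lemma is standard convex analysis. For $\gamma=1$ it follows from Alexandrov's theorem on second derivatives of convex functions.

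**Lemma 1.** *Let (S) hold and $1/2<\gamma\le1$. There is a set $E_\gamma\subset R^m$ of zero $(m-2+2\gamma)$-dimensional Hausdorff measure such that every feasible $a\notin E_\gamma$ is interior to the feasible set and satisfies*

$$e(\delta)=O(|\delta|^{2\gamma}),\qquad\delta\to0.\tag{2.4}$$

*Property (2.4) implies that on every bounded subset of $P$*

$$V(a)-d(p)\ge c\,|p-p^*|^{2\gamma/(2\gamma-1)}.\tag{2.5}$$

P r o o f. Put $s=m-2+2\gamma>m-1$. The boundary of the convex feasible set has zero $s$-dimensional measure. In its interior the distributional Laplacian of $V$ is a positive Radon measure $\mu$. For any Radon measure, the relation

$$\mu\{a'\mid |a'-a|<t\}=O(t^s),\qquad t\to0,$$

holds outside a set of zero $s$-dimensional measure [19, Theorem 2.56]. Let $E_\gamma$ be the union of these two null sets.

For feasible $a\notin E_\gamma$, Green's formula shows that the mean of $e$ over the sphere $|\delta|=l$ equals

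$$c_m\int_0^l t^{1-m}\mu\{a'\mid|a'-a|<t\}\,dt=O(l^{2\gamma}).$$

By convexity, $e(\delta)$ does not exceed the mean of $e$ over the ball with centre $\delta$ and radius $|\delta|$. Since $e\ge0$, that mean is at most $2^m$ times the mean over the ball with centre $0$ and radius $2|\delta|$. This proves (2.4).

To obtain (2.5), take $\delta$ in (2.3) in the direction of $p^*-p$, of length $\lambda|p-p^*|^{1/(2\gamma-1)}$, with a small fixed $\lambda>0$. The lemma is proved.

## 3. Saddle-point method and its residual

Let $z=(u,p)$ and $z^0\in Z$, and let $\pi$ denote projection. The method is

$$\bar z^k=\pi_Z(z^k-\alpha F(z^k)),\qquad z^{k+1}=\pi_Z(z^k-\alpha F(\bar z^k)),\qquad \alpha>0,\quad\theta=\alpha\Lambda<1.\tag{3.1}$$

For (2.1) it consists of a predictive half-step

$$\bar p^k=\pi_+(p^k+\alpha(Ax_1^k-a)),\qquad\bar u^k=\pi_U(u^k-\alpha B^T\psi^k)$$

and a basic half-step

$$p^{k+1}=\pi_+(p^k+\alpha(A\bar x_1^k-a)),\qquad u^{k+1}=\pi_U(u^k-\alpha B^T\bar\psi^k),$$

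with trajectories found from (1.1) and (2.2). This is the process (6.5)–(6.12) of [1]. By estimate (6.25) there, every step length admitted in [1] satisfies $\theta<1$.

In this section and the next, we assume (S) and fix a saddle point $z^*$. For $k\ge1$ define

$$g^k=(g_u^k,g_p^k)=z^{k-1}-z^k+\alpha\big(F(z^k)-F(\bar z^{k-1})\big),$$

and put

$$\rho_k=\|g^k\|,\qquad R_k=\|z^k-z^*\|,\qquad W_k=\sup_{j\ge k}|p^j-p^*|.$$

We call $\rho_k$ the *residual*. By (3.1), the vector $g^k-\alpha F(z^k)$ is an outward normal to $Z$ at $z^k$. Convexity and concavity therefore give, for $v\in U$ and $q\in P$,

$$\alpha[L(z^k)-L(v,p^k)]\le\langle g_u^k,u^k-v\rangle,\qquad\alpha[L(u^k,q)-L(z^k)]\le\langle g_p^k,p^k-q\rangle.\tag{3.2}$$

Taking $v=u^*$ and $q=p^*$, we get

$$\alpha|L(z^k)-V(a)|\le\rho_kR_k.\tag{3.3}$$

Taking instead a minimizer $v^k$ of $L(\cdot,p^k)$ and adding the two inequalities, we get

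$$V(a)-d(p^k)\le L(u^k,p^*)-d(p^k)\le\frac{\rho_k}{\alpha}\big(\|u^k-v^k\|+|p^k-p^*|\big).\tag{3.4}$$

In the following lemma, (3.5) is Korpelevich's inequality [3], and the monotonicity of the residual is due to Cai, Oikonomou and Zheng [10]. We give the proof because we need the remainder terms.

**Lemma 2.** *For $k\ge0$,*

$$R_{k+1}^2\le R_k^2-\frac{1-\theta}{5}\rho_{k+1}^2.\tag{3.5}$$

*The sequence $\rho_k$ is nonincreasing. If $\varepsilon_k=(\rho_k^2-\rho_{k+1}^2)^{1/2}$ and $\Delta^k=z^k-z^{k+1}$, then for $k\ge1$*

$$\|g^k-\Delta^k\|+\|g^{k+1}-\Delta^k\|\le C\varepsilon_k,\tag{3.6}$$

*where $C$ depends only on $\theta$.*

P r o o f. Put $\xi=z^k-\bar z^k$ and $\zeta=\bar z^k-z^{k+1}$. Let $f,\bar f,f^+$ be the values of $\alpha F$ at $z^k,\bar z^k,z^{k+1}$. Then

$$\Delta^k=\xi+\zeta,\qquad \|g^{k+1}-\Delta^k\|=\|f^+-\bar f\|\le\theta\|\zeta\|.$$

1\. The two projections give $\langle\xi-f,\zeta\rangle\ge0$ and $\langle\Delta^k-\bar f,z^{k+1}-z^*\rangle\ge0$. Monotonicity gives $\langle\bar f,\bar z^k-z^*\rangle\ge0$. Hence

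$$R_k^2-R_{k+1}^2=\|\Delta^k\|^2+2\langle\Delta^k,z^{k+1}-z^*\rangle\ge\|\xi+\zeta\|^2-2\langle\bar f,\zeta\rangle\ge\|\xi\|^2+\|\zeta\|^2-2\theta\|\xi\|\|\zeta\|.$$

Since $\rho_{k+1}^2\le(\|\xi\|+2\|\zeta\|)^2\le5(\|\xi\|^2+\|\zeta\|^2)$, we obtain (3.5).

2\. The normal vectors at the three points satisfy

$$\langle g^k-f,\xi\rangle\ge0,\qquad\langle\xi-f,\zeta\rangle\ge0,\qquad-\langle g^{k+1}-f^+,\Delta^k\rangle\ge0.$$

Adding these and using $\langle f-f^+,\Delta^k\rangle\ge0$, we find $\langle g^k,\xi\rangle\ge\langle g^{k+1},\Delta^k\rangle-\langle\xi,\zeta\rangle$. Consequently,

$$\rho_k^2=\|g^k-\xi\|^2+2\langle g^k,\xi\rangle-\|\xi\|^2\ge\|g^k-\xi\|^2+\rho_{k+1}^2-\|g^{k+1}-\Delta^k\|^2+\|\zeta\|^2.$$

Thus $\rho_k^2-\rho_{k+1}^2\ge\|g^k-\xi\|^2+(1-\theta^2)\|\zeta\|^2$, which gives the remaining assertions. The lemma is proved.

For the terminal problem, the residual bounds the constraint violation, the cost error and the defect in the maximum principle:

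$$|(Ax_1^k-a)_+|+|\langle\varphi,x_1^k\rangle-V(a)|+\max_{v\in U}\int_{t_0}^{t_1}\langle B^T\psi^k,u^k-v\rangle\,dt\le C\rho_k.\tag{3.7}$$

Indeed, the normal vector $g_p^k+\alpha(Ax_1^k-a)$ is nonpositive, which bounds the first term. It is orthogonal to $p^k$, so $\alpha|\langle p^k,Ax_1^k-a\rangle|\le\rho_k|p^k|$. Together with (3.3) and (3.5), this bounds the second term. The third is bounded by (3.2).

## 4. Main estimate

By (3.5), the residual is halved within about $R_k^2/\rho_k^2$ steps. This is the source of the order $k^{-1/2}$. We show that only the dual part of $R_k$ has to be squared.

The proof starts from a discrete form of the elementary identity $\frac{d}{dt}L=|\dot p|^2-\|\dot u\|^2$ for the saddle-point gradient flow. By this identity, the primal motion is controlled by the dual motion. The latter is estimated through summation by parts.

**Lemma 3.** *If $k\ge1$ and $\rho_k>0$, then $\rho_{k+N}\le\rho_k/2$ for some*

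$$N\le C\Big(1+\frac{R_k}{\rho_k}+\frac{W_k^2}{\rho_k^2}\Big),\tag{4.1}$$

*where $C$ depends only on $\theta$. If, for some $K,\gamma>0$, the expression in parentheses is at most $K\rho_k^{-1/\gamma}$ whenever $\rho_k>0$, then*

$$\rho_k\le(C'K/k)^\gamma,\qquad k\ge1,\tag{4.2}$$

*where $C'$ depends only on $\theta$ and $\gamma$.*

P r o o f. 1. Use the first inequality of (3.2) at the index $j+1$ with $v=u^j$, and the second at the index $j$ with $q=p^{j+1}$. Their sum is

$$\alpha[L(z^{j+1})-L(z^j)]\le-\langle g_u^{j+1},\Delta_u^j\rangle+\langle g_p^j,\Delta_p^j\rangle.$$

By (3.6), both $(g_u^{j+1},g_p^j)$ and $\Delta^j$ lie within $C\varepsilon_j$ of $g^j$. Therefore

$$\langle g_u^{j+1},\Delta_u^j\rangle+\langle g_p^j,\Delta_p^j\rangle\ge\tfrac12\rho_j^2-C\varepsilon_j^2.$$

Combining the two inequalities, we have

$$\tfrac12\rho_j^2\le\alpha[L(z^j)-L(z^{j+1})]+2\langle g_p^j,\Delta_p^j\rangle+C\varepsilon_j^2.\tag{4.3}$$

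2\. Sum (4.3) over $k\le j<k+N$. By (3.3) and Lemma 2, the first terms on the right contribute at most $2\rho_kR_k$. Also $\sum\varepsilon_j^2\le\rho_k^2$. With $w^j=p^j-p^*$,

$$\sum\langle g_p^j,w^j-w^{j+1}\rangle=\langle g_p^k,w^k\rangle-\langle g_p^{k+N},w^{k+N}\rangle+\sum\langle g_p^{j+1}-g_p^j,w^{j+1}\rangle.$$

By (3.6) and the Cauchy–Schwarz inequality, this is at most

$$2\rho_kW_k+CW_k\sum\varepsilon_j\le C\sqrt N\,\rho_kW_k.$$

We arrive at

$$N\rho_{k+N}^2\le C\rho_k\big(\rho_k+R_k+\sqrt N\,W_k\big).$$

If $\rho_{k+N}>\rho_k/2$, then $N\le4C(1+R_k/\rho_k+\sqrt N\,W_k/\rho_k)$. Solving for $N$ gives (4.1).

3\. Fix $k$ with $\rho_k>0$. Put $k_0=1$, and let $k_{i+1}$ be the first index at which the residual is at most $\rho_{k_i}/2$. If $k_l\le k<k_{l+1}$, then $\rho_{k_i}\ge2^{l-i}\rho_k$ for $i\le l$. Hence

$$k\le\sum_{i=0}^l(k_{i+1}-k_i)\le CK\rho_k^{-1/\gamma}\sum_{i\ge0}2^{-i/\gamma}.$$

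This is (4.2). The lemma is proved.

## 5. Convergence rate for almost every right-hand side

**Theorem 1.** *Let (S) hold, and let $z^k$ be generated by (3.1).*

*(a) For almost every feasible $a\in R^m$, a saddle point exists and*

$$\rho_k=O(1/k)$$

*for every starting point and every step length allowed in (3.1). More generally, for $1/2<\gamma\le1$, the estimate $\rho_k=O(k^{-\gamma})$ holds for all feasible $a$ outside a set of zero $(m-2+2\gamma)$-dimensional Hausdorff measure. For problem (1.1), (1.2), the three errors in (3.7) obey the same estimates.*

*(b) Let $Q\subset R^m$ be a cube with edges of length $\sigma$ parallel to the axes. Suppose that $\operatorname{diam}U\le R$, and that for every $a$ in the concentric cube with edge $2\sigma$ there is a saddle point with $|p^*-p^0|\le R$. Let $a$ be uniformly distributed in $Q$ and $0<\tau<1$. Then, with probability at least $1-\tau$,*

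$$\rho_k\le\frac{CR}{k}\Big(1+\frac{m^2R}{\alpha\sigma\tau}\Big)\qquad\text{for all }k\ge1,\tag{5.1}$$

*where $C$ depends only on $\theta$.*

The bound (5.1) involves neither the shape of $U$ nor the dimension of the control space. It is thus uniform over time discretizations with common $R$, $\alpha$ and $\Lambda$.

P r o o f. 1. Let $a\notin E_\gamma$ be feasible. The iterates are bounded, so (2.5) and (3.4) give $|p^k-p^*|^{2\gamma/(2\gamma-1)}\le C\rho_k$. Since $\rho_k$ is nonincreasing,

$$W_k^2\le C\rho_k^{2-1/\gamma}.$$

Also $1+R_k/\rho_k\le C\rho_k^{-1/\gamma}$, because $\gamma\le1$ and $\rho_k\le\rho_1$. Lemma 3 proves (a).

2\. To prove (b), fix all coordinates of $a\in Q$ except the $i$-th, which varies over an interval of length $2\sigma$. At each point of this interval, $V$ has a subgradient $-p_i^*$ within $R$ of $-p_i^0$. Its second derivative on the open interval is therefore a positive measure $\nu$ of mass at most $2R$.

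Put $M=6mR/(\sigma\tau)$. By the Hardy–Littlewood maximal inequality, we have $\nu(a_i-t,a_i+t)\le2Mt$ for all $t>0$, except for a set of $a_i$ of length at most $6R/M=\sigma\tau/m$. Let $\mathbf e_i$ be the $i$-th coordinate vector. For nonexceptional $a\in Q$ and $0\le l\le\sigma/2$,

$$e(l\mathbf e_i)+e(-l\mathbf e_i)=V(a+l\mathbf e_i)+V(a-l\mathbf e_i)-2V(a)=\int_0^l\nu(a_i-t,a_i+t)\,dt\le Ml^2.$$

With probability at least $1-\tau$ this holds for all $i$. As $e$ is convex and nonnegative, we then have

$$e(\delta)\le M\Big(\sum|\delta_i|\Big)^2\le mM|\delta|^2\qquad\text{if }\sum|\delta_i|\le\sigma/2.$$

3\. Since $|p^k-p^*|\le R_0\le2R$, the vector $\delta=-(p^k-p^*)/(2mM)$ lies in this range. From (2.3) and (3.4),

$$\frac{|p^k-p^*|^2}{4mM}\le V(a)-d(p^k)\le\frac{3R\rho_k}{\alpha}.$$

By (3.5), $\rho_k\le CR$. Thus the expression in parentheses in (4.1) is at most $CR(1+mM/\alpha)/\rho_k$. Now (4.2) with $\gamma=1$ gives (5.1). The theorem is proved.

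## 6. Strong convergence in controls

We return to (1.1), (1.2), now with the constraints (1.3). The next lemma is proved by Olech's method of passing to successive faces of the attainability set [16].

**Lemma 4.** *Let $U$ consist of the measurable selections of a measurable map $\Omega(t)$ whose values are nonempty compact convex subsets of a fixed ball. If $u^k\in U$ and $Su^k\to y$, then the distance from $u^k$ to $U_y=\{v\in U\mid Sv=y\}$ tends to zero.*

P r o o f. We use induction on the dimension of the compact convex set $SU$.

1\. Suppose that $SU$ contains a closed ball of its affine hull with centre $y$ and radius $l>0$. This includes dimension zero. If $Su\ne y$, choose $v\in U$ with $Sv=y-l(Su-y)/|Su-y|$. The convex combination of $u$ and $v$ with weight $|Su-y|/(l+|Su-y|)$ on $v$ lies in $U_y$. Hence

$$\operatorname{dist}(u,U_y)\le l^{-1}\operatorname{diam}U\cdot|Su-y|,\qquad u\in U.\tag{6.1}$$

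2\. Otherwise some linear function $\langle\eta,\cdot\rangle$, nonconstant on $SU$, attains its minimum at $y$. Let $\Omega'(t)$ be the set of minimizers of $\langle S^T(t)\eta,\cdot\rangle$ on $\Omega(t)$, and let $U'$ be the set of its measurable selections. Then $U_y\subset U'$, and $SU'$ has smaller dimension than $SU$.

The nonnegative functions

$$\langle S^T(t)\eta,u^k(t)\rangle-\min_{v\in\Omega(t)}\langle S^T(t)\eta,v\rangle$$

tend to zero in $L_1$. Every subsequence has a further subsequence along which they tend to zero almost everywhere. Along it, $\operatorname{dist}(u^k(t),\Omega'(t))\to0$ almost everywhere, by compactness of $\Omega(t)$. Bounded convergence now shows that $\|u^k-\pi_{U'}u^k\|\to0$. It remains to apply the induction hypothesis to $\pi_{U'}u^k$. The lemma is proved.

**Theorem 2.** *Let $U$ have the form (1.3), and let the Lagrangian (2.1) have a saddle point. Then the whole sequence (3.1) converges in norm to a saddle point. The trajectories and conjugate trajectories converge uniformly. Optimal controls are allowed to be singular and nonunique.*

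P r o o f. By (3.5), the sequence $z^k$ is bounded and $\rho_k\to0$. Take a subsequence along which $u^k\to u'$ weakly and $p^k\to p'$. Along it $Su^k\to y=Su'$. Adding the inequalities (3.2) and passing to the limit, we get $L(u',q)\le L(v,p')$ for all $(v,q)\in Z$. So $(u',p')$ is a saddle point.

The Lagrangian depends on $u$ only through $Su$. Hence every pair $(v,p')$ with $v\in U_y$ is a saddle point. Applying (3.5) to these pairs gives

$$\sup_{j\ge k}\|z^j-z^k\|\le2\operatorname{dist}\big(z^k,U_y\times\{p'\}\big).$$

By Lemma 4, the right-hand side tends to zero along the subsequence. Thus $z^k$ is a Cauchy sequence, and its limit is $(u',p')$. Uniform convergence of the solutions of (1.1) and (2.2) follows from the Cauchy formula. The theorem is proved.

## 7. Exact convergence rate for normal systems

We keep (1.3) and impose three conditions.

- **(N1)** $D(t)$ and $B(t)$ are real-analytic on $[t_0,t_1]$, and $B(t)$ has rank $r$ for all $t$.
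- **(N2)** $\Omega$ is semialgebraic, for example a polytope or a ball.
- **(N3)** The system is normal, in the sense that every nonzero linear function has a unique minimizer on $X_1$.

For constant coefficients and a polytope $\Omega$, condition (N3) follows from the general position condition of [20]. The latter requires that $Bv,DBv,\dots,D^{n-1}Bv$ be independent for every edge direction $v$ of $\Omega$. Extremal controls are then piecewise constant.

Dimension counting of the kind used below is familiar from generic semialgebraic optimization [17]. Quadratic growth in $L_1$ is familiar from the stability theory of bang-bang controls [18].

**Theorem 3.** *Let (N1)–(N3) hold and fix $A$. For almost every pair $(\varphi,a)$ with $a$ feasible, a saddle point exists and $p^*$ is unique. Put $\eta^*=\psi^*(t_1)=\varphi+A^Tp^*$. For these pairs, every sequence (3.1) has the following properties.*

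*(a) If $\eta^*=0$, then $z^k$ converges geometrically to a saddle point, and $\rho_k$ tends to zero geometrically.*

*(b) If $\eta^*\ne0$, then $u^*$ is unique, and*

$$\rho_k=O(k^{-3/2}),\qquad\|u^k-u^*\|=O(k^{-1/2}),$$

$$\|u^k-u^*\|_{L_1}+\max_t|x^k(t)-x^*(t)|+|p^k-p^*|+\max_t|\psi^k(t)-\psi^*(t)|=O(1/k).$$

*In particular, the errors in (3.7) are $O(k^{-3/2})$.*

*(c) In case (b), suppose that $u^0$ is Lipschitz and that $u^*$ has different one-sided limits at some interior time. Then for large $k$*

$$\rho_k\ge ck^{-3/2},\qquad\|u^k-u^*\|\ge ck^{-1/2},\qquad\|u^k-u^*\|_{L_1}\ge c/k.$$

P r o o f. 1. For each $\varphi$, property (2.4) with $\gamma=1$ holds for almost every feasible $a$. It is equivalent to a bound on the second differences of $V$, so it is a Borel condition on $(\varphi,a)$. By Fubini's theorem we may assume that a saddle point exists and that, on bounded sets,

$$V(a)-d(p)\ge c|p-p^*|^2.\tag{7.1}$$

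In particular, $p^*$ is unique.

2\. Consider the concave function

$$h(\eta)=\min_{x\in X_1}\langle\eta,x\rangle=\langle\eta,Y(t_1,t_0)x_0\rangle+\int_{t_0}^{t_1}\min_{v\in\Omega}\langle S^T(t)\eta,v\rangle\,dt.$$

By (N1) and (N2), the integrand is globally subanalytic. A parametric integral of such a function is a finite sum of products of globally subanalytic functions and their logarithms [21]. Hence $h$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$.

We use two facts about this structure [22]. A definable function on $R^n$ is $C^2$ outside a closed definable set of dimension less than $n$, and definable maps do not raise dimension. Let $\Sigma$ be the exceptional set for $h$.

By (N3), $h$ is differentiable at every $\eta\ne0$, and $\nabla h(\eta)$ is the minimizer. If $\eta^*\in\Sigma\setminus\{0\}$, complementary slackness gives an index set $I$ and a vector $s$ such that

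$$\varphi=\eta^*-A^Tp^*,\qquad a=A\nabla h(\eta^*)+s,\qquad p_i^*=0\ (i\notin I),\qquad s_i=0\ (i\in I).$$

For each $I$, these pairs $(\varphi,a)$ lie in a definable image of a set of dimension at most $n-1+m$. They form a null set, which we discard. Thus in case (b), $h$ is $C^2$ near $\eta^*$.

3\. In case (b), therefore, there is $M>0$ such that

$$h(\eta^*+\delta)\ge\langle\eta^*+\delta,x_1^*\rangle-M|\delta|^2$$

for small $\delta$. Since $X_1$ is bounded, this holds for all $\delta$ after $M$ is increased. Put

$$G(u)=L(u,p^*)-V(a)=\int_{t_0}^{t_1}\langle S^T(t)\eta^*,u(t)-u^*(t)\rangle\,dt.$$

Using $\langle\eta^*+\delta,x_1(u)\rangle\ge h(\eta^*+\delta)$ with $\delta=-S(u-u^*)/(2M)$, we get

$$|S(u-u^*)|^2\le4MG(u),\qquad u\in U.\tag{7.2}$$

The integrand of $G$ is nonnegative almost everywhere, because the constraints are pointwise. Apply (7.2) to the control equal to $u$ on a measurable set $T$ and to $u^*$ elsewhere. This gives

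$$\Big|\int_TS(t)(u(t)-u^*(t))\,dt\Big|^2\le4MG(u).$$

Take for $T$ the sets on which a given coordinate of this integrand is positive or negative. Since $|S(t)v|\ge c|v|$ by (N1), and $\Omega$ is bounded, we obtain

$$\|u-u^*\|_{L_1}\le CG(u)^{1/2},\qquad\|u-u^*\|\le CG(u)^{1/4}.\tag{7.3}$$

In particular, $u^*$ is unique.

4\. Let $v^k$ minimize $L(\cdot,p^k)$. The inequality $L(v^k,p^k)\le L(u^*,p^k)$ gives

$$G(v^k)\le\|A\|\,|p^k-p^*|\,|S(v^k-u^*)|.$$

By (7.2), $G(v^k)\le C|p^k-p^*|^2$.

Put $\Gamma_k=L(u^k,p^*)-d(p^k)$. This sequence is bounded, and $\Gamma_k\ge G(u^k)+c|p^k-p^*|^2$ by (7.1). From (3.4) and (7.3),

$$\alpha\Gamma_k\le\rho_k\big(\|u^k-u^*\|+\|v^k-u^*\|+|p^k-p^*|\big)\le C\rho_k\Gamma_k^{1/4}.$$

Hence $\Gamma_k\le C\rho_k^{4/3}$. Since $\rho_k$ is nonincreasing, it follows that

$$R_k\le C\rho_k^{1/3},\qquad W_k+\|u^k-u^*\|_{L_1}\le C\rho_k^{2/3}.\tag{7.4}$$

The expression in parentheses in (4.1) is thus at most $C\rho_k^{-2/3}$. Lemma 3 gives $\rho_k=O(k^{-3/2})$. The other estimates in (b) follow from (7.4), (1.1) and (2.2).

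5\. To prove (c), write the basic half-step pointwise:

$$u^{k+1}(t)=\pi_\Omega\big(u^k(t)-\alpha S^T(t)(\varphi+A^T\bar p^k)\big).$$

The projection is nonexpansive and $\bar p^k$ is bounded. So $u^k$ has Lipschitz constant at most $Ck$.

Let $u^*$ have a jump of size $J>0$ at $t'$. For large $k$ and almost every $s\in(0,c/k)$, the values of $u^k$ at $t'\pm s$ differ by at most $J/4$, while those of $u^*$ differ by at least $3J/4$. The errors at these two points add up to at least $J/2$. Integration in $s$ gives both lower bounds for the controls. The bound for $\rho_k$ then follows from (7.4).

6\. It remains to treat $\eta^*=0$. We discard three more null sets:

- the vectors $\varphi$ in the span of fewer than $n$ rows of $A$;
- the vectors $a$ for which some $n+1$ of the equations $(Ax)_i=a_i$ have a common solution;
- the vectors $a$ for which $A_I^{-1}a_I$ lies on the boundary of $X_1$, for some invertible submatrix $A_I$ of $n$ rows.

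Since $\varphi=-A^Tp^*$, exactly $n$ constraints are now active at $x_1^*$. Their multipliers are positive, their matrix $A_I$ is invertible, and $x_1^*=A_I^{-1}a_I$ is interior to $X_1$.

For small $\delta$, the point $A_I^{-1}(a+\delta)_I$ is attainable, satisfies the constraints with right-hand side $a+\delta$, and has cost $V(a)-\langle p^*,\delta\rangle$. Hence $e(\delta)=0$ near zero. From (2.3) and (3.4) we get $|p^k-p^*|\le C\rho_k$.

For large $k$, therefore, $p_i^k>0$ for $i\in I$. The corresponding components of the normal vector $g_p^k+\alpha(Ax_1^k-a)$ vanish, so $|x_1^k-x_1^*|\le C\rho_k$. By (6.1), the distance $d_k$ from $z^k$ to the set of saddle points is at most $C\rho_k$.

Now (3.5) gives $d_{k+1}^2\le d_k^2-cd_{k+1}^2$ for large $k$. It also gives $\rho_{k+1}\le Cd_k$ and $\|z^j-z^k\|\le2d_k$ for $j\ge k$. This proves (a). The theorem is proved.

## 8. Limits of the estimates

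Consider the problem

$$\int_0^1f(t)u(t)\,dt\to\min,\qquad\int_0^1b(t)u(t)\,dt\le a,\qquad|u(t)|\le1,\tag{8.1}$$

where $f$ and $b$ are bounded and measurable and $0\le b\le1$. This is (1.1)–(1.3) with $D=0$, $B=(f,b)^T$ and $m=1$. We take $\alpha=1/2$. The coefficients in both examples are discontinuous.

**Theorem 4.** *(a) There are $f$ and $b$ such that, for almost every $a\in(-1,1)$ and $u^0=0$, the estimate $\rho_k=O(k^{-\gamma})$ fails for every $\gamma>1$.*

*(b) For every positive sequence $\tau_k\to0$, there are a strictly feasible problem (8.1) with $a=0$ and a starting point such that the constraint violation is at least $\tau_kk^{-1/2}$ for infinitely many $k$.*

P r o o f. 1. Let $r_1,r_2,\dots$ list the rationals in $(0,1)$. Put $b=1$ and $f(t)=-2+\sum_{r_i<t}2^{-i}$. This function is negative and strictly increasing. Hence the unique optimal control equals $1$ before $t'=(1+a)/2$ and $-1$ after it. By induction,

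$$|u^k(t)-u^k(s)|\le\alpha k|f(t)-f(s)|.$$

By the Borel–Cantelli lemma, for almost every $t'$ there is $\kappa>0$ with $|t'-r_i|\ge\kappa/i^2$ for all $i$. Within distance $l_k=\kappa/\log_2^2(2k)$ of $t'$, the function $f$ varies by at most $1/k$. So $u^k$ varies there by at most $1/2$, and $\|u^k-u^*\|^2\ge l_k/2$ for large $k$.

On the other hand, Theorem 2 and (3.6) give $\|u^k-u^*\|\le C\sum_{j\ge k}\rho_j$. This proves (a).

2\. For (b), divide $[0,1)$ into intervals $T_j$ of lengths $l_j=2^{-j}$, $j\ge1$, with halves $T_j^\pm$. On $T_j^\pm$ put

$$b=b_j,\qquad f=-b_j(2\pm\delta_j),\qquad u^0=\delta_{j-1}/4.$$

Here $\delta_0=1/4$, and the numbers $0<b_j\le1$ and $0<\delta_j\le\delta_{j-1}/2$ will be chosen by induction. Take $p^0=2$ and write $w=p-2$. The gradient in $u$ equals $b_j(w\mp\delta_j)$ on $T_j^\pm$. The control $u=-1$ is strictly feasible.

In the $j$-th truncated problem we set $b=f=0$ on the intervals after $T_j$. Its iteration acts on $w$ and on the $2j$ values of the control. This map is continuous in the parameters and uniformly Lipschitz in these variables.

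We arrange that, after finitely many steps, the truncated process reaches a state with

$$u=\pm1\ \text{on }T_i^\pm\ (i\le j),\qquad|w|<\delta_j/2.\tag{8.2}$$

Such a state is stationary. For $j=0$ the starting point has this property.

3\. Suppose that (8.2) has been arranged for $j-1$. Let $\mu$ be the mean of the control on $T_j$, and put

$$\chi=w+\mathrm i\sqrt{l_j}\,\mu,\qquad\omega=\alpha b_j\sqrt{l_j}.$$

In the state (8.2) for $j-1$, the gradient pushes the control strictly outwards on the earlier intervals. By continuity, there are an index $K$ and a number $c_j>0$ with the following property. For all small $b_j$, uniformly in $\delta_j\in[0,\delta_{j-1}/2]$, the control $u^K$ equals $\pm1$ on the earlier intervals, the bounds have not been reached on $T_j$, and

$$c_j\le|\chi^K|\le\tfrac34\delta_{j-1}.$$

From then on, as long as the bounds are not reached on $T_j$, the predicted value of $\chi$ is $(1-\mathrm i\omega)\chi^k$, and

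$$\chi^{k+1}=(1-\omega^2-\mathrm i\omega)\chi^k,\qquad u^k=\mu^k\pm k\alpha b_j\delta_j\ \text{on }T_j^\pm.\tag{8.3}$$

Indeed, the factor in (8.3) has squared modulus $1-\omega^2+\omega^4<1$. So $|\chi|<\delta_{j-1}$ in both half-steps. The earlier intervals therefore stay at their bounds and contribute zero to $\int bu$. Also $|\mu|<1/2$ in both half-steps.

4\. First let $\delta_j=0$. Then (8.3) holds for all $k\ge K$. For small $\omega$ and $\omega^{-2}\le k-K\le2\omega^{-2}$, we have $|\chi^k|\ge c_j/4$. In this range the argument of $\chi^k$ makes a full turn in small increments. At some such index $k_j$,

$$\int_0^1bu^{k_j}dt=\frac\omega\alpha\operatorname{Im}\chi^{k_j}\ge\frac{c_j\omega}{4}\ge\frac{c_j}{4\sqrt{k_j}}.$$

Fix $b_j$ so small that $k_j$ exceeds the indices chosen before and

$$\int_0^1bu^{k_i}dt>\tau_{k_i}k_i^{-1/2},\qquad i\le j.\tag{8.4}$$

For $i=j$ this uses $\tau_k\to0$. For $i<j$ it follows from the previous stage by continuity.

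5\. Now let $\delta_j>0$ tend to zero through values for which $N=1/(\alpha b_j\delta_j)$ is an integer. The inequalities (8.4) persist for small $\delta_j$.

The bounds on $T_j$ are not reached before the step $N/2$. By then, (8.3) has made $|\chi^k|$ exponentially small in $1/\delta_j$. Hence (8.3) remains valid up to the index $N-1$. There the state is within $o(\delta_j)$ of the one with $w=0$ and $u=\pm(1-1/N)$ on $T_j^\pm$.

By Lipschitz continuity, the next state is within $o(\delta_j)$ of $w=0$, $u=\pm1$. One more step pushes the control on $T_j$ outwards by $(1+o(1))\alpha b_j\delta_j$. It places the control exactly at $\pm1$ and leaves $w=o(\delta_j)$. Thus (8.2) holds for small $\delta_j$, and the induction is complete.

The coefficients of the truncated problems converge in $L_2$ to $f$ and $b$, and each iterate depends continuously on them. Passing to the limit in (8.4) proves (b). The theorem is proved.

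## 9. Conclusion

The saddle-point method of [1] needs no modification to reach the order $1/k$ in the terminal constraints, the cost and the maximum principle. It does so for every bounded closed convex set of controls and almost every feasible right-hand side. Rates arbitrarily close to $k^{-1/2}$ occur, but only on a null set of right-hand sides. We do not know whether the Hausdorff dimension bound of Theorem 1 is attained for $1/2<\gamma<1$.

Under pointwise compact convex constraints, the method converges strongly in all variables whenever a saddle point exists. Under (N1)–(N3), the typical residual is $O(k^{-3/2})$. This order is exact for the switching controls of Theorem 3(c), so the geometric convergence known for finite linear programs does not carry over to dynamics.

## REFERENCES

1. **Antipin A.S., Khoroshilova E.V.** Linear programming and dynamics // Ural Math. J. 2015. Vol. 1, no. 1. P. 3–19.
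2. **Antipin A.S., Khoroshilova E.V.** Dynamics, phase constraints, and linear programming // Zh. Vychisl. Mat. Mat. Fiz. 2020. Vol. 60, no. 2. P. 177–196. (in Russian)
3. **Korpelevich G.M.** The extragradient method for finding saddle points and other problems // Ekonomika i Mat. Metody. 1976. Vol. 12. P. 747–756. (in Russian)
4. **Vasiliev F.P., Khoroshilova E.V., Antipin A.S.** Regularized extragradient method for finding a saddle point in an optimal control problem // Proc. Steklov Inst. Math. 2011. Vol. 275, Suppl. 1. P. 186–196.
5. **Hundal H.S.** An alternating projection that does not converge in norm // Nonlinear Anal. 2004. Vol. 57. P. 35–61.
6. **Bauschke H.H., Tran Thanh Tung.** FISTA converges only weakly. arXiv:2612.10287.
7. **Tseng P.** On linear convergence of iterative methods for the variational inequality problem // J. Comput. Appl. Math. 1995. Vol. 60. P. 237–252.
8. **Golowich N., Pattathil S., Daskalakis C., Ozdaglar A.** Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems // Proc. COLT. 2020.
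9. **Gorbunov E., Loizou N., Gidel G.** Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity // Proc. AISTATS. 2022.
10. **Cai Y., Oikonomou A., Zheng W.** Finite-time last-iterate convergence for learning in multi-player games // Proc. NeurIPS. 2022.
11. **Nemirovski A.** Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems // SIAM J. Optim. 2004. Vol. 15. P. 229–251.
12. **Yoon T., Ryu E.K.** Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm // Proc. ICML. 2021.
13. **Anagnostides I., Sandholm T.** Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis // Proc. NeurIPS. 2024.
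14. **Preininger J., Vuong P.T.** On the convergence of the gradient projection method for convex optimal control problems with bang-bang solutions // Comput. Optim. Appl. 2018. Vol. 70. P. 221–238.
15. **Pörner F., Wachsmuth D.** An iterative Bregman regularization method for optimal control problems with inequality constraints. arXiv:1603.05792.
16. **Olech C.** Extremal solutions of a control system // J. Differential Equations. 1966. Vol. 2. P. 74–101.
17. **Bolte J., Daniilidis A., Lewis A.S.** Generic optimality conditions for semialgebraic convex programs // Math. Oper. Res. 2011. Vol. 36. P. 55–70.
18. **Felgenhauer U.** On stability of bang-bang type controls // SIAM J. Control Optim. 2003. Vol. 41. P. 1843–1867.
19. **Ambrosio L., Fusco N., Pallara D.** Functions of Bounded Variation and Free Discontinuity Problems. Oxford: Clarendon Press, 2000.
20. **Pontryagin L.S., Boltyanskii V.G., Gamkrelidze R.V., Mishchenko E.F.** The Mathematical Theory of Optimal Processes. New York: Interscience, 1962.
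21. **Cluckers R., Miller D.J.** Stability under integration of sums of products of real globally subanalytic functions and their logarithms // Duke Math. J. 2011. Vol. 156. P. 311–348.
22. **van den Dries L., Miller C.** Geometric categories and o-minimal structures // Duke Math. J. 1996. Vol. 84. P. 497–540.
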